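# A short convergence proof for a projection descent method for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Bnouhachem, Ansari and Wen for their projection descent method. The theorem concerns a solvable variational inequality in $\mathbb R^n$ with a continuous pseudomonotone operator. It states that if the prediction parameters are bounded away from zero, then every cluster point of the predictors is a solution. Our proof rests on the projection inequality and on interpolating one affine function of the step length. It covers both step size rules and every relaxation factor in $(0,2)$. Two examples show that two further assertions in the original proof fail under these hypotheses.

**MSC:** 49J40; 65K15

**Keywords:** variational inequalities; pseudomonotone operators; projection and contraction methods; relaxation

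## 1 Introduction

Variational inequalities give a common form to optimality conditions, complementarity problems and equilibrium models [1]. When the feasible set $K$ is easy to project onto, a standard way to solve them is the extragradient method of Korpelevich [2],

$$\tilde u^k=P_K[u^k-\rho T(u^k)],\qquad u^{k+1}=P_K[u^k-\rho T(\tilde u^k)].$$

The projection and contraction methods of He [3], Sun [4] and Solodov and Tseng [5] choose the length of the correction by maximizing a quadratic lower bound for the progress towards a solution. One such length serves two different directions [6–8]; a concise version of the argument is [9, Lemma 3.3]. A refined step size was studied by Xu, Yuan and Huang [10], and a scheme with two predictors by Fu [11].

Bnouhachem, Ansari and Wen [12] extended Fu's scheme by combining the two directions. They allow two step sizes. The first is explicit, and the second maximizes a sharper, non-quadratic bound $\Phi$. Either may be multiplied by a factor $\gamma\in(0,2)$. Their main result [12, Theorem 3] assumes that $T$ is continuous and pseudomonotone, that a solution exists, and that the prediction parameters satisfy $\inf_k\rho_k>0$. It concludes that all cluster points of the predictors $\tilde u^k$ are solutions. Their analysis passes through a chain of three progress functions, a study of the derivative of $\Phi$, and a monotonicity lemma for the projection residual. We know of no other proof that addresses both step sizes.

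This note proves the same theorem from a single observation. The progress of an iteration is bounded below by the value at $\gamma\alpha$ of an *affine* function, where $\alpha$ is the step size. For both rules, this function is nonnegative at $0$ and at $2\alpha$, and has an explicit positive lower bound at $\alpha$. Interpolation then handles every $\gamma\in(0,2)$.

The estimate for the predictors (Lemma 1) is that of [12], and the completion of a square for the explicit step is classical [6–9]. Both are proved here in full. Our contribution is the reduction to the two values at $\alpha$ and $2\alpha$, with a derivative-free verification for the second rule. This also supplies an estimate for the relaxed second step that is missing from [12] (see Remark 2).

## 2 Preliminaries

Throughout, $K\subset\mathbb R^n$ is nonempty, closed and convex, and $T:K\to\mathbb R^n$ is continuous. We seek $u^*\in K$ with

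$$\langle T(u^*),y-u^*\rangle\ge0\qquad\text{for all }y\in K. \tag{1}$$

As in [12], the solution set $S^*$ is assumed nonempty and $T$ pseudomonotone: for $x,y\in K$, the inequality $\langle T(x),y-x\rangle\ge0$ implies $\langle T(y),y-x\rangle\ge0$. In particular,

$$\langle T(y),u^*-y\rangle\le0\qquad(u^*\in S^*,\ y\in K). \tag{2}$$

Our only tool is the optimality condition for the Euclidean projection $P_K$:

$$\langle z-P_K(z),\,y-P_K(z)\rangle\le0\qquad(z\in\mathbb R^n,\ y\in K). \tag{3}$$

## 3 Algorithm and convergence results

We first restate the method of [12], including its step sizes and relaxation factor.

**Algorithm 1**

*Step 1.* Choose $u^0\in K$, $\mu\in(0,\sqrt2)$, $\nu>1$, $\sigma,\zeta\in(0,1)$, $0<\eta_1<\zeta<\eta_2<\nu$, $m_1\ge1$, $\gamma\in(0,2)$, and weights $\beta_1,\beta_2\ge0$, not both zero. Put $\rho_0=1$ and $k=0$.

*Step 2.* Compute
$$\tilde u^k=P_K[u^k-\rho_kT(u^k)],\qquad \bar u^k=P_K[\tilde u^k-\rho_kT(\tilde u^k)].$$
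Stop if $\bar u^k=\tilde u^k$.

*Step 3.* Compute
$$r_1=\frac{\rho_k\,\big|\langle\tilde u^k-\bar u^k,T(u^k)-T(\tilde u^k)\rangle-\langle u^k-\bar u^k,T(\tilde u^k)-T(\bar u^k)\rangle\big|}{\|\tilde u^k-\bar u^k\|^2},\qquad r_2=\frac{\rho_k\|T(\tilde u^k)-T(\bar u^k)\|}{\|\tilde u^k-\bar u^k\|}.$$
Unless $r_1\le\mu^2$ and $r_2\le\nu$, replace $\rho_k$ by $\sigma\rho_k/\max(r_1,1)$ and return to Step 2.

*Step 4.* Put
$$g=\tilde u^k-\bar u^k-\rho_k\big(T(\tilde u^k)-T(\bar u^k)\big),\qquad d=\beta_1g+\beta_2\rho_kT(\bar u^k),$$
and, for $t\ge0$,
$$z_t=P_K[u^k-td],\qquad \Phi(t)=\|z_t-u^k\|^2+2t\langle d,z_t-\bar u^k\rangle.$$
Let $\alpha$ be either of
$$\alpha_1=\frac{\langle g,u^k-\bar u^k\rangle}{(\beta_1+\beta_2)\|g\|^2},\qquad \alpha_2\in\arg\max\{\Phi(t):0<t\le m_1\alpha_1\},$$
and set $u^{k+1}=z_{\gamma\alpha}$.

*Step 5.* Put $\rho_{k+1}=\rho_k$ if $\eta_1<r_2<\eta_2$, and $\rho_{k+1}=\zeta\rho_k/r_2$ otherwise. Increase $k$ by one and return to Step 2.

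**Remark 1** In [12], $g,\alpha_1,\alpha_2$ are called $d_1,\alpha^*_{k_1},\alpha^*_{k_2}$, and the conditions on the weights are implicit. The convergence theorem concerns infinite runs, so we have set the stopping tolerance to zero. Below, $\rho_k$ is the value accepted in Step 3. The proof does not use how it was found, so any positive value may be taken in Step 5 when $r_2=0$.

Dividing both weights by their sum leaves $\alpha d$, and hence the iterates, unchanged. We therefore assume $\beta_1+\beta_2=1$. Fix an iteration and write $u,v,w,\rho$ for $u^k,\tilde u^k,\bar u^k,\rho_k$, so that $v\ne w$.

The vector $q=v-\rho T(v)-w$ satisfies, by the definitions and (3),

$$d=\rho T(w)+\beta_1q=g-\beta_2q,\qquad \langle q,y-w\rangle\le0\quad(y\in K). \tag{4}$$

We work with the function

$$L(y,t)=\|y-u\|^2+2t\langle d,y-w\rangle,$$

which is affine in $t$ and satisfies $L(z_t,t)=\Phi(t)$. Expanding gives $L(y,t)-L(z_t,t)=\|y-z_t\|^2-2\langle u-td-z_t,y-z_t\rangle$. Hence, by (3),

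$$L(y,t)\ge\Phi(t)+\|y-z_t\|^2\qquad(y\in K,\ t\ge0). \tag{5}$$

**Lemma 1** *We have $g\neq0$ and*
$$\delta:=\alpha_1\|g\|\ge\frac{2-\mu^2}{1+\nu}\,\|v-w\|>0.$$

*Proof* By (3),
$$\langle u-\rho T(u)-v,\,v-w\rangle\ \ge\ 0\ \ge\ \langle v-\rho T(v)-w,\,v-w\rangle.$$
Comparing the outer terms gives
$$\langle u-w,v-w\rangle\ge2\|v-w\|^2+\rho\langle v-w,T(u)-T(v)\rangle.$$
Subtract $\rho\langle u-w,T(v)-T(w)\rangle$ and use $r_1\le\mu^2$ to get $\langle g,u-w\rangle\ge(2-\mu^2)\|v-w\|^2>0$. Now divide by $\|g\|$, which is at most $(1+\nu)\|v-w\|$ because $r_2\le\nu$. □

The next lemma contains all that we need about the two step sizes.

**Lemma 2** *For $\alpha\in\{\alpha_1,\alpha_2\}$ and every $y\in K$,*
$$L(y,\alpha)\ge\delta^2\qquad\text{and}\qquad L(y,2\alpha)\ge0.$$

*Proof* By (4), $\langle d,y-w\rangle\ge\langle g,y-w\rangle$. Thus, for $t\ge0$,
$$L(y,t)\ge\|y-u\|^2+2t\langle g,y-w\rangle=\|y-u+tg\|^2+t(2\alpha_1-t)\|g\|^2.$$
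This proves both claims for $\alpha_1$. Together with (5) and the maximality of $\alpha_2$, it also gives
$$L(y,\alpha_2)\ge\Phi(\alpha_2)\ge\Phi(\alpha_1)=L(z_{\alpha_1},\alpha_1)\ge\delta^2.$$

Now let $0<t<\alpha_2$. Maximality and (5) give $L(z_t,t)\le\Phi(\alpha_2)\le L(z_t,\alpha_2)$. So the affine function $L(z_t,\cdot)$ is nondecreasing, and $\Phi(t)\ge L(z_t,0)=\|z_t-u\|^2$. By (5) again,
$$L(y,2t)=2L(y,t)-\|y-u\|^2\ge2\|z_t-u\|^2+2\|y-z_t\|^2-\|y-u\|^2\ge0.$$
Letting $t\uparrow\alpha_2$ finishes the proof. □

The last assertion of the following theorem is [12, Theorem 3].

**Theorem 1** *Let $T$ be continuous and pseudomonotone on $K$, and let $S^*\ne\emptyset$. Consider an infinite run of Algorithm 1, with any $\gamma\in(0,2)$ and either step size at each iteration. Then, for all $u^*\in S^*$ and all $k$,*

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\min(\gamma,2-\gamma)\,\frac{(2-\mu^2)^2}{(1+\nu)^2}\,\|\tilde u^k-\bar u^k\|^2. \tag{6}$$

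*If $\inf_k\rho_k>0$, then every cluster point of $\{\tilde u^k\}$ solves* (1).

*Proof* By Lemma 2, the affine function $L(u^{k+1},\cdot)$ is nonnegative at $0$ and $2\alpha$, and is at least $\delta^2$ at $\alpha$. Interpolating on $[0,\alpha]$ or on $[\alpha,2\alpha]$ gives
$$\Phi(\gamma\alpha)=L(u^{k+1},\gamma\alpha)\ge\min(\gamma,2-\gamma)\,\delta^2.$$
By (2) and (4), $\langle d,u^*-w\rangle\le0$. Therefore (5) yields
$$\|u^*-u^k\|^2\ge L(u^*,\gamma\alpha)\ge\Phi(\gamma\alpha)+\|u^*-u^{k+1}\|^2,$$
and (6) follows from Lemma 1.

Summing (6) shows that $\|\tilde u^k-\bar u^k\|\to0$. If $\tilde u^k\to u^\infty$ along a subsequence, then $u^\infty\in K$, and $\bar u^k\to u^\infty$ along the same subsequence. For each $y\in K$, the inequality in (4) gives
$$\langle T(\tilde u^k),y-\bar u^k\rangle\ge\rho_k^{-1}\langle\tilde u^k-\bar u^k,y-\bar u^k\rangle.$$
Since $\rho_k^{-1}$ is bounded and $T$ is continuous, the limit along the subsequence is $\langle T(u^\infty),y-u^\infty\rangle\ge0$. □

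**Remark 2** (a) The function $L$ is the function $h$ of [12, (22)], where it serves to differentiate $\Phi$. It is also the Lagrangian for projecting $u$ onto the intersection of $K$ with a separating half-space, an operation used by Solodov and Svaiter [13].

(b) For $\gamma=1$, (6) is the estimate derived in the proof of [12, Lemma 4], with the same constant. For $\gamma\ne1$, that proof uses the bound at $\alpha$ although the step taken is $\gamma\alpha$. The quadratic bound repairs this at once for $\alpha_1$. For $\alpha_2$ and $\gamma>1$, concavity of $\Phi$ alone gives no lower bound beyond the maximizer. The inequality $L(y,2\alpha_2)\ge0$ provides one.

## 4 Examples

The proof of [12, Theorem 3] makes two assertions beyond the statement of that theorem: that $\{u^k\}$ converges to a solution, and that the predictors have a cluster point. We show that neither can be added to Theorem 1.

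In both examples $K=\mathbb R^2$. Then $q=0$, $d=g=\rho T(w)$ and $\Phi(t)=t(2\alpha_1-t)\|g\|^2$. Hence $\alpha_2=\alpha_1$, and the weights play no role. We take $\mu=\eta_2=0.95$ and $\nu=1.95$.

**Example 1** Let $T(a,b)=(a,b/2)$. This operator is linear and strongly monotone, and $S^*=\{0\}$. Take $\eta_1=0.3$ and $\zeta=0.7$, and let $\gamma$ be $1$ or $1.9$ (the latter gives the parameters tested in [12]). If $u^k=(1,b)$ with $b\ne0$ and $\rho_k=1$, then
$$\tilde u^k=(0,b/2),\quad \bar u^k=(0,b/4),\quad r_1=r_2=\tfrac12,\quad d=(0,b/8),\quad\alpha=6.$$
The step is accepted, $\rho_{k+1}=1$, and $u^{k+1}=(1,(1-3\gamma/4)b)$. Starting from $u^0=(1,1)$, we obtain $\tilde u^k\to0$ but $u^k\to(1,0)\notin S^*$.

Here $\|u^k-\tilde u^k\|\ge1$ for all $k$. So the last norm in (6) cannot be replaced by $\|u^k-\tilde u^k\|$, as printed in [12, (35)].

**Example 2** Let $T(a,b)=(\max(a,0)^2,\max(b,0)^2)$. This operator is monotone and continuously differentiable, and $S^*=(-\infty,0]^2$. Take $\eta_1=1/2$, $\zeta=16/21$ and $\gamma=1$. If $\rho_k=\rho\ge1$ and $u^k=(1,1/(3\rho))$, then
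$$\tilde u^k=\Big(1-\rho,\frac{2}{9\rho}\Big),\quad \bar u^k=\Big(1-\rho,\frac{14}{81\rho}\Big),\quad r_1=\frac{11}{324},\quad r_2=\frac{32}{81}<\eta_1.$$
The step is accepted and $\rho_{k+1}=27\rho/14$. Since $d=g$ has first coordinate zero,
$$u^{k+1}=\Big(1,\frac{14}{81\rho}\Big)=\Big(1,\frac1{3\rho_{k+1}}\Big).$$
Starting from $u^0=(1,1/3)$, we obtain $\rho_k=(27/14)^k$. Thus $\inf_k\rho_k=1$, but neither sequence of predictors has a cluster point.

**Remark 3** Each assertion becomes true if one hypothesis is added to those of Theorem 1. By (6), $\{u^k\}$ is bounded.

(a) If $\sup_k\rho_k<\infty$, then $\{\tilde u^k\}$ is bounded, because (3) gives $\|\tilde u^k-u^k\|\le\rho_k\|T(u^k)\|$. It therefore has a cluster point.

(b) If $\inf_k\rho_k>0$ and $\liminf_k\|u^k-\tilde u^k\|=0$, then $\{u^k\}$ and $\{\tilde u^k\}$ share a cluster point $u^\infty$, which lies in $S^*$. By (6), $\|u^k-u^\infty\|$ is nonincreasing, so $u^k\to u^\infty$.
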